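\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cpol}{\mathcal{C}^\infty_{\mathrm{pol}}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\toP}{\overset{\mathcal{P}}{\longrightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
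\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Estimating functions for jump-diffusions:\\
a short proof of the asymptotic theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Jakobsen and S{\o}rensen on the
existence, uniqueness, and asymptotic normality of estimators obtained from
approximate martingale estimating functions for an ergodic jump-diffusion
observed at high frequency. The functions that occur in the problem remain of
the same type when they are differentiated with respect to the parameter.
Uniform convergence therefore follows from a variance bound and the
fundamental theorem of calculus, with no tightness criterion and no inequality
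of Burkholder type. Combined with the product rule for the generator, the
argument also yields their theorem on rate optimal estimation of the diffusion
parameter, in every dimension and under a weaker condition.
\end{abstract}

\section{Introduction}

Jump-diffusions describe systems in which small, continual fluctuations are
interrupted by occasional shocks. Such a process is recorded only at discrete
times and its transition density is rarely known, so estimation usually rests
on a substitute for the likelihood.
\medskip

Contrast functions that filter out the jumps were studied in \cite{SY,OY}, and
Gaussian quasi-likelihoods in \cite{Masuda}. For local asymptotic normality,
see \cite{OU}. Jakobsen and S{\o}rensen \cite{JS} treated a whole class of
estimators at once, by carrying over to processes with jumps the theory
developed in \cite{Sorensen} for continuous diffusions.
\medskip

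Their model is an ergodic process with values in an open interval
$\cX\subseteq\RR$, given by
\begin{equation}\label{sde}
dX^\theta_t=a(X^\theta_t,\theta)\,dt+b(X^\theta_t,\theta)\,dW_t
+\int_\RR c(X^\theta_{t-},z,\theta)\,N^\theta(dt,dz),
\end{equation}
where $\theta$ ranges over an open set $\Theta\subseteq\RR^d$. The data are
the values $X^n_i=X_{i\Delta_n}$, $0\le i\le n$, of the process
$X=X^{\theta_0}$, where $\Delta_n\to0$ and $T_n=n\Delta_n\to\infty$. The true
value $\theta_0$ is estimated by a zero of
\begin{equation}\label{Gn}
G_n(\theta)=\frac1{n\Delta_n}\sum_{i=1}^n g(\Delta_n,X^n_i,X^n_{i-1},\theta),
\end{equation}
whose terms at $\theta_0$ are approximately martingale differences. The main
theorem, \cite[Theorem~3.2]{JS}, says that a consistent zero exists, is
eventually unique, and is asymptotically normal at the rate $\sqrt{T_n}$, with
a variance that can be estimated consistently. A second result,
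\cite[Theorem~4.5]{JS}, gives the rate $\sqrt n$ for a scalar diffusion
parameter when the remaining parameter is two-dimensional.
\medskip

Much of the work in \cite{JS} goes into showing that sums like \eqref{Gn}
converge uniformly in $\theta$. This is done with Kolmogorov's tightness
criterion, which asks for moments of an order $p>d$. These moments are bounded
by iterating the Burkholder--Davis--Gundy inequality for Poisson integrals
and, for the second theorem, by nested It\^o expansions of the integrands.
Together with the expansions of conditional moments, this takes ten auxiliary
lemmas, four of which are proved in the thesis \cite{Jakobsen}. We know of no
other proof of the two theorems in this generality. The usual alternative in
related problems is Sobolev's inequality with first derivatives in $L^p$, see
e.g.\ \cite{Yoshida,Masuda}, and it too needs $p>d$.
\medskip

The proof given here avoids these moment bounds. The only property of a
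summand $f$ that enters the variance bound is $f(0,x,x,\theta)=0$, and every
derivative of $f$ with respect to $\theta$ inherits it. Hence the pointwise
law of large numbers holds for all these derivatives at no extra cost. The
supremum of a function over a cube is bounded by the $L^1$ norms of its mixed
derivatives, so the pointwise law is already uniform. This is
Lemma~\ref{lem:lln}, and the main theorem follows from it in a few steps.
\medskip

For the second theorem we use the same lemma and two more observations. The
product rule for the generator gives all the moments that are required
(Lemma~\ref{lem:ideal}), and it pays to linearise $G_n$ first in the
drift-jump parameter, with the diffusion parameter held at its true value. As
a by-product, the restriction on the dimension disappears, two of the four
requirements in \cite[Condition~4.4]{JS} can be dropped, and the other two can
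be weakened. The method uses derivatives in $\theta$ up to order $d+1$. This
costs nothing here, because $g$ is assumed infinitely differentiable in
\cite{JS}.
\medskip

The individual tools are known. The inequality \eqref{cube} is a classical
embedding for functions with integrable mixed derivatives, and derivatives in
the parameter up to order $d+1$ were used for uniform estimates for continuous
diffusions in \cite{Huzak}. Lemmas~\ref{lem:exp} and \ref{lem:erg} are
versions of standard facts \cite{FZ,Kessler,Masuda}, and the identities of
Lemma~\ref{lem:diag} are from \cite{Sorensen,JS}. The splitting of a sum into
conditional means and a martingale is as in \cite{GCJ}, and the fixed point
and linearisation arguments are the usual ones, see \cite{JacodS}. All of
these steps are proved below. Beyond basic stochastic calculus, the only
result we quote is McLeish's martingale central limit theorem.
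\medskip

Section~\ref{sec:prelim} fixes the notation and the assumptions. The two
theorems are stated in Sections~\ref{sec:general} and \ref{sec:rate}, and are
proved in Section~\ref{sec:proofs}. Appendix~\ref{app} supplies the proofs of
the preliminary lemmas.

\section{Preliminaries}\label{sec:prelim}

We write $M^\star$ for the transpose and $\|M\|$ for the Euclidean norm of a
vector or matrix. Put $\Delta_0=\max_n\Delta_n$ and fix $\varepsilon_0>0$. Let
$\cpol$ be the class of infinitely differentiable functions $f(t,y,x,\theta)$
on $(-\varepsilon_0,\Delta_0+\varepsilon_0)\times\cX^2\times\Theta$ such that,
for $\theta$ in any compact set, $f$ and each of its partial derivatives is
bounded by a polynomial in $|x|$ and $|y|$. The same symbol is used for
functions of fewer variables, for functions of a further variable $z\in\RR$
treated like $x$ and $y$, and entrywise for vectors and matrices. The class is
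closed under sums, products, and differentiation. Put
\[
\ov f(x,\theta)=f(0,x,x,\theta),\qquad
f^n_i(\theta)=f(\Delta_n,X^n_i,X^n_{i-1},\theta),\qquad
S_nf=\frac1n\sum_{i=1}^n f^n_i .
\]
In particular, $G_n=\Delta_n^{-1}S_ng$.
\medskip

For random variables, $O(\cdot)$ refers to the $L^2$ norm. All $O$-terms are
uniform in the time indices and for $\theta$ in compact sets. Random functions
of $\theta$ are said to converge \emph{locally uniformly} if they converge in
probability in the supremum norm of each compact subset of $\Theta$.

\subsection{Model}

In \eqref{sde}, $W$ is a Wiener process and $N^\theta$ is an independent
Poisson random measure, both relative to a filtration $(\cF_t)$. The intensity
of $N^\theta$ is $\nu_\theta(dz)\,dt$, where $\nu_\theta$ is a finite measure,
and $X^\theta_0$ is $\cF_0$-measurable. It is understood that left limits and
the points reached by jumps lie in $\cX$, so that \eqref{sde} and
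\eqref{gen} below make sense. The following is \cite[Assumption~2.2]{JS}.

\begin{assumption}\label{ass:X}
The functions $a,b,c$ belong to $\cpol$, and for each $\theta\in\Theta$:
\begin{enumerate}
\item $b^2(\cdot,\theta)>0$ on $\cX$.
\item $a(\cdot,\theta)$, $b(\cdot,\theta)$, and $c(\cdot,z,\theta)$ are
Lipschitz, the last with a constant of polynomial growth in $z$.
\item $\sup_{t\ge0}\EE|X^\theta_t|^m<\infty$ for every $m\in\NN$.
\item There is an invariant probability measure $\pi_\theta$, with finite
moments of every order, such that
$T^{-1}\int_0^Th(X^\theta_t)\,dt\toP\int h\,d\pi_\theta$ as $T\to\infty$
whenever $h$ is $\pi_\theta$-integrable.
\item $\nu_\theta(dz)=q(z,\theta)\,\tilde\nu(dz)$ for a fixed $\sigma$-finite
measure $\tilde\nu$, with $q(z,\cdot)\in\mathcal C^2(\Theta)$. On each compact,
convex $K\subseteq\Theta$, the functions $q$, $|\partial_{\theta_k}q|$, and
$|\partial^2_{\theta_k}q|$ are bounded by a function $\varphi_K(z)$ with
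$\int|z|^m\varphi_K(z)\,\tilde\nu(dz)<\infty$ for all $m\ge0$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. By (ii), $X^\theta$ is a Markov
process relative to $(\cF_t)$, and by (v), all moments of $\nu_\theta$ are
finite. We write $\nu=\nu_{\theta_0}$, $\pi=\pi_{\theta_0}$,
$\pi(h)=\int h(x,\theta)\,\pi(dx)$, and
$\EE^n_{i-1}=\EE(\,\cdot\mid\cF_{(i-1)\Delta_n})$.
\medskip

For $\lambda\in\Theta$, the generator acts on the variable $y$ by
\begin{equation}\label{gen}
\cL_\lambda f=a(y,\lambda)\,\partial_yf+\tfrac12b^2(y,\lambda)\,\partial_y^2f
+\int_\RR\big(f(t,y+c(y,z,\lambda),x,\theta)-f\big)\,\nu_\lambda(dz).
\end{equation}
We work with the space-time generator at the true parameter value,
\[
\cA=\partial_t+\cL_{\theta_0}.
\]
By dominated convergence, $\cA$ maps $\cpol$ into itself. Its coefficients do
not involve $\theta$, so it commutes with $\partial_\theta$.

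\begin{lemma}\label{lem:exp}
Let $f\in\cpol$ and $k\in\NN$. For $s\ge0$ and $0\le t\le\Delta_0$,
\[
\EE\big(f(t,X_{s+t},X_s,\theta)\mid\cF_s\big)
=\sum_{j=0}^{k-1}\frac{t^j}{j!}\,\ov{\cA^jf}(X_s,\theta)+O(t^k).
\]
\end{lemma}

We say that $f$ \emph{has order $k$} if $\ov{\cA^jf}=0$ on $\cX\times\Theta$
for all $j<k$. In that case $\EE f^n_i=O(\Delta_n^k)$, and every derivative of
$f$ with respect to $\theta$ also has order $k$. Order $1$ means just
$\ov f=0$.

\begin{lemma}\label{lem:erg}
If $h(x)$ belongs to $\cpol$, then
$n^{-1}\sum_{i=1}^nh(X^n_{i-1})\to\pi(h)$ in $L^2$.
\end{lemma}

\subsection{Estimating Functions}

The next assumption is also in force throughout. It is
\cite[Assumption~2.6]{JS}, less a Taylor expansion in $t$ that we do not use.

\begin{assumption}\label{ass:g}
The $\RR^d$-valued function $g$ belongs to $\cpol$. There is a
$\kappa_0\ge2$ such that, for all $\theta\in\Theta$ and $1\le i\le n$, almost
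surely
\begin{equation}\label{amg}
\EE\big(g(\Delta_n,X^\theta_{i\Delta_n},X^\theta_{(i-1)\Delta_n},\theta)
\mid X^\theta_{(i-1)\Delta_n}\big)
=\Delta_n^{\kappa_0}R_\theta(\Delta_n,X^\theta_{(i-1)\Delta_n}),
\end{equation}
where $R_\theta(t,x)$ has polynomial growth in $x$, uniformly in $t$.
\end{assumption}

We speak of the \emph{martingale case} if $R_\theta\equiv0$. A
\emph{$G_n$-estimator} is a measurable function of the data that is a zero of
$G_n$ whenever $G_n$ has a zero in $\Theta$, and that takes a dummy value
otherwise.

\begin{lemma}\label{lem:diag}
For all $x\in\cX$ and $\theta\in\Theta$,
\[
\ov g(x,\theta)=0\qquad\text{and}\qquad
\ov{\cA g}(x,\theta)
=\ov{\cL_{\theta_0}g}(x,\theta)-\ov{\cL_\theta g}(x,\theta).
\]
\end{lemma}

\section{General asymptotic theory}\label{sec:general}

The limits in the main theorem are expressed through
\begin{gather*}
A(\theta)=\pi\big(\ov{\cL_{\theta_0}g}-\ov{\cL_\theta g}\big),\qquad
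B(\theta)=\pi\big(\ov{\cL_{\theta_0}\partial_\theta g}
-\partial_\theta\ov{\cL_\theta g}\big),\\
C(\theta)=\pi\big(\ov{\cL_{\theta_0}(gg^\star)}\big).
\end{gather*}

\begin{assumption}\label{ass:id}
{\rm(i)} $A(\theta)\ne0$ for $\theta\neq\theta_0$.
{\rm(ii)} $B(\theta_0)$ is invertible.
{\rm(iii)} $C(\theta_0)$ is positive definite.
\end{assumption}

In \cite[Assumption~3.1]{JS} this is required for every possible value of
$\theta_0$. We need it only for the true one.

\begin{theorem}[{\cite[Theorem~3.2]{JS}}]\label{thm:main}
Let Assumptions~\ref{ass:X}, \ref{ass:g}, and \ref{ass:id} be satisfied.
Outside the martingale case, let $n\Delta_n^{2\kappa_0-1}\to0$.
\begin{enumerate}
\item A consistent $G_n$-estimator $\hat\theta_n$ exists. If
$K\subseteq\Theta$ is compact and $\tilde\theta_n$ is a $G_n$-estimator with
$\PP(\tilde\theta_n\in K)\to1$, then
$\PP(\tilde\theta_n\ne\hat\theta_n)\to0$.
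\item Every consistent $G_n$-estimator satisfies
\[
\sqrt{n\Delta_n}\,(\hat\theta_n-\theta_0)\toD\cN_d(0,V),
\]
with the positive definite matrix
$V=B(\theta_0)^{-1}C(\theta_0)(B(\theta_0)^\star)^{-1}$.
\item For every such estimator, with the sums evaluated at $\hat\theta_n$,
\[
\widehat V_n=n\Delta_n\Big(\sum_{i=1}^n\partial_\theta g^n_i\Big)^{-1}
\Big(\sum_{i=1}^n(gg^\star)^n_i\Big)
\Big(\sum_{i=1}^n(\partial_\theta g^n_i)^\star\Big)^{-1}\toP V,
\]
and $\sqrt{n\Delta_n}\,\widehat V_n^{-1/2}(\hat\theta_n-\theta_0)
\toD\cN_d(0,I_d)$.
\end{enumerate}
\end{theorem}

Here and below, square roots of matrices are the positive semidefinite ones,
and the inverses exist with probability tending to one.

\section{Rate optimality}\label{sec:rate}

Now let $\theta=(\alpha,\beta)\in\Theta_1\times\Theta_2\subseteq
\RR^{d_1}\times\RR^{d_2}$ and
\begin{equation}\label{sde2}
dX^\theta_t=a(X^\theta_t,\alpha)\,dt+b(X^\theta_t,\beta)\,dW_t
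+\int_\RR c(X^\theta_{t-},z,\alpha)\,N^\alpha(dt,dz).
\end{equation}
Split $g$ into $g_\alpha$ and $g_\beta$, with $d_1$ and $d_2$ coordinates. The
states that are $k$ jumps away from $x$ form the sets
$\cM_0(x,\alpha)=\{x\}$ and
\[
\cM_k(x,\alpha)=\{y+c(y,z,\alpha):
y\in\cM_{k-1}(x,\alpha),\ z\in\supp\nu_\alpha\}.
\]

\begin{condition}\label{cond}
For all $x\in\cX$, $\theta\in\Theta$, and $\tilde\alpha\in\Theta_1$,
\begin{align*}
g_\beta(0,y,x,\theta)&=0\quad\text{for }y\in\cM_k(x,\tilde\alpha),\ k=1,2,\\
\partial_yg_\beta(0,y,x,\theta)&=0\quad\text{for }
y\in\cM_k(x,\tilde\alpha),\ k=0,1.
\end{align*}
\end{condition}

In the following matrices, all functions are evaluated at $\theta_0$, and
$y_z=x+c(x,z,\alpha_0)$:
\begin{align*}
B_1&=-\pi\Big(\ov{\partial_yg_\alpha}\,\partial_\alpha a
+\int\partial_yg_\alpha(0,y_z,x)\,\partial_\alpha c(x,z)\,\nu(dz)
+\int g_\alpha(0,y_z,x)\,\partial_\alpha q(z)\,\tilde\nu(dz)\Big),\\
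D_1&=\pi\Big(b^2\,\ov{\partial_yg_\alpha}\;\ov{\partial_yg_\alpha}^{\,\star}
+\int g_\alpha g_\alpha^\star(0,y_z,x)\,\nu(dz)\Big),\\
B_2&=-\tfrac12\,\pi\big(\ov{\partial_y^2g_\beta}\;\partial_\beta b^2\big),
\qquad
D_2=\tfrac12\,\pi\big(b^4\,\ov{\partial_y^2g_\beta}\;
\ov{\partial_y^2g_\beta}^{\,\star}\big).
\end{align*}
Put $\delta_n=\diag(\sqrt{n\Delta_n}\,I_{d_1},\sqrt n\,I_{d_2})$.

\begin{theorem}\label{thm:rate}
In the model \eqref{sde2}, let Assumptions~\ref{ass:X}, \ref{ass:g},
\ref{ass:id}{\rm(i),(ii)}, and Condition~\ref{cond} be satisfied, and let
$D_1$ and $D_2$ be invertible. Outside the martingale case, let
$n\Delta_n^{2(\kappa_0-1)}\to0$. Then part {\rm(i)} of Theorem~\ref{thm:main}
remains true, $B_1$ and $B_2$ are invertible, and every consistent
$G_n$-estimator satisfies
\[
\delta_n(\hat\theta_n-\theta_0)\toD\cN_d(0,V),\qquad
V=\diag\big(B_1^{-1}D_1(B_1^\star)^{-1},\,B_2^{-1}D_2(B_2^\star)^{-1}\big),
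\]
where $V$ is positive definite. With the sums evaluated at $\hat\theta_n$, put
\begin{align*}
\widehat V_{n,1}&=n\Delta_n
\Big(\sum_{i=1}^n(\partial_\alpha g_\alpha)^n_i\Big)^{-1}
\Big(\sum_{i=1}^n(g_\alpha g_\alpha^\star)^n_i\Big)
\Big(\sum_{i=1}^n\big((\partial_\alpha g_\alpha)^n_i\big)^\star\Big)^{-1},\\
\widehat V_{n,2}&=n
\Big(\sum_{i=1}^n(\partial_\beta g_\beta)^n_i\Big)^{-1}
\Big(\sum_{i=1}^n(g_\beta g_\beta^\star)^n_i\Big)
\Big(\sum_{i=1}^n\big((\partial_\beta g_\beta)^n_i\big)^\star\Big)^{-1}.
\end{align*}
Then $\widehat V_n=\diag(\widehat V_{n,1},\widehat V_{n,2})\toP V$ and
$\widehat V_n^{-1/2}\delta_n(\hat\theta_n-\theta_0)\toD\cN_d(0,I_d)$.
\end{theorem}

This contains \cite[Theorem~4.5]{JS}. There, $(d_1,d_2)=(2,1)$, the two lines
of Condition~\ref{cond} are required up to $k=4$ and $k=3$, and further
vanishing conditions are imposed on $\partial_y^2\partial_\alpha g_\beta$ and
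$\partial_t\partial_\alpha g_\beta$. Condition~\ref{cond} was known to suffice
when $(d_1,d_2)=(0,1)$, see \cite[Section~4.3]{JS} and \cite{Jakobsen}.

\begin{example}
If all jumps have size $1$, then $\cM_k(x,\alpha)=\{x+k\}$. For any weight
$m(x,\theta)$ in $\cpol$, the function
\[
g_\beta=m(x,\theta)\big((y-x)^2(1-y+x)^2(2-y+x)-2t\,b^2(x,\beta)\big)
\]
obeys Condition~\ref{cond} and the identities of Lemma~\ref{lem:diag}. Unless
$m\equiv0$, it violates \cite[Condition~4.4]{JS} at $y=x+3$.
\end{example}

\section{Proofs}\label{sec:proofs}

We first state three lemmas, then deduce the theorems, and finally prove the
lemmas. Theorem~\ref{thm:main} needs only the case $k=r=1$ of
Lemma~\ref{lem:lln}, together with Lemma~\ref{lem:clt}.

\subsection{Main Lemmas}

For $m\in\{0,1\}^d$, write
$\partial_\theta^m=\partial_{\theta_1}^{m_1}\cdots\partial_{\theta_d}^{m_d}$
and $|m|=m_1+\dots+m_d$.

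\begin{lemma}\label{lem:lln}
Let $f\in\cpol$ have order $k$, let $r\le k$, and suppose that
\[
\EE\big((\partial_\theta^mf^n_i)^2\big)=O(\Delta_n^{2r-1})
\qquad\text{for all }m\in\{0,1\}^d.
\]
Then, locally uniformly,
\[
\Delta_n^{-r}\Big(S_nf-\frac{\Delta_n^k}{k!}\,\pi\big(\ov{\cA^kf}\big)\Big)
\longrightarrow0 .
\]
In particular, $\Delta_n^{-1}S_nf\to\pi(\ov{\cA f})$ locally uniformly for
every $f\in\cpol$ with $\ov f=0$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $\xi^n_i$ be $\cF_{i\Delta_n}$-measurable random vectors in $\RR^d$, and
let $\Sigma$ be a positive definite matrix. If
\[
\sum_{i=1}^n\|\EE^n_{i-1}\xi^n_i\|\toP0,\qquad
\sum_{i=1}^n\xi^n_i(\xi^n_i)^\star\toP\Sigma,\qquad
\sum_{i=1}^n\EE\|\xi^n_i\|^4\to0,
\]
then $\sum_{i=1}^n\xi^n_i\toD\cN_d(0,\Sigma)$.
\end{lemma}

In the model \eqref{sde2}, let $\cJ$ be the vector space of those $u\in\cpol$
for which, for all $x$ and $\theta$, the function $u(0,\cdot,x,\theta)$
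vanishes on $\cM_k(x,\alpha_0)$ for $k\le2$, and
$\partial_yu(0,\cdot,x,\theta)$ vanishes on $\cM_k(x,\alpha_0)$ for $k\le1$.
By Leibniz' rule, $\cJ$ is closed under multiplication by elements of $\cpol$.
It is also closed under $\partial_\theta$, since the sets $\cM_k(x,\alpha_0)$
do not depend on $\theta$.

\begin{lemma}\label{lem:ideal}
Let $u\in\cJ$ and $v\in\cpol$, and write $b=b(\cdot,\beta_0)$. Then
\begin{align}
\ov{\cA(uv)}&=\ov v\;\ov{\cA u},\label{id1}\\
\ov{\cA^2(u^2)}&=2\big(\ov{\cA u}\big)^2
+b^4\big(\ov{\partial_y^2u}\big)^2.\label{id2}
\end{align}
Moreover, $u^2$ has order $2$ and $u^4$ has order $3$.
\end{lemma}

\subsection{Proofs of Main Theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Lemma~\ref{lem:diag}, the functions $g$, $\partial_\theta g$, and
$gg^\star$ have order $1$, and $\ov{\partial_t(gg^\star)}=0$. It follows from
the same lemma that
\[
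A=\pi(\ov{\cA g}),\qquad
B=\pi(\ov{\cA\partial_\theta g})=\partial_\theta A,\qquad
C=\pi(\ov{\cA(gg^\star)}).
\]
These functions are continuous, $A(\theta_0)=0$, and Lemma~\ref{lem:lln} gives
\begin{equation}\label{limits}
G_n\to A,\qquad\partial_\theta G_n\to B,\qquad
\Delta_n^{-1}S_n(gg^\star)\to C\qquad\text{locally uniformly.}
\end{equation}

(i) Put $B_0=B(\theta_0)$. Let $U\subseteq\Theta$ be a closed ball with centre
$\theta_0$ and radius $\rho>0$ on which $\|I_d-B_0^{-1}B\|\le1/4$. With
probability tending to one,
\[
\sup_U\|I_d-B_0^{-1}\partial_\theta G_n\|\le1/2
\qquad\text{and}\qquad\|B_0^{-1}G_n(\theta_0)\|\le\rho/2 .
\]
On this event, $\theta\mapsto\theta-B_0^{-1}G_n(\theta)$ is a contraction of
$U$ into itself, so $G_n$ has exactly one zero in $U$. Let $\hat\theta_n$ be a
$G_n$-estimator that lies in $U$ whenever $U$ contains a zero (see
Appendix~\ref{app:meas}). For $0<\varepsilon<\rho$, the function $\|A\|$ is
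bounded away from zero on the compact set
$\{\theta\in U\cup K:\|\theta-\theta_0\|\ge\varepsilon\}$. With probability
tending to one, $G_n$ therefore has no zero in that set. Hence $\hat\theta_n$
is consistent and, with probability tending to one, it is the only zero in
$U\cup K$.
\medskip

(ii) We apply Lemma~\ref{lem:clt} to $\xi^n_i=T_n^{-1/2}g^n_i(\theta_0)$. By
\eqref{amg} and the Markov property, the first sum in that lemma is zero in
the martingale case and $O((n\Delta_n^{2\kappa_0-1})^{1/2})$ otherwise. The
second tends to $C(\theta_0)$ by \eqref{limits}. The third is $O(1/T_n)$,
because $\|g\|^4$ has order $1$. Thus
\[
\sqrt{T_n}\,G_n(\theta_0)\toD\cN_d(0,C(\theta_0)).
\]
Any consistent $G_n$-estimator is a zero in $U$ with probability tending to
one, and then
\begin{equation}\label{lin}
H_n(\hat\theta_n-\theta_0)=-G_n(\theta_0),
\end{equation}
where $H_n$ is the average of $\partial_\theta G_n$ over the segment from
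$\theta_0$ to $\hat\theta_n$. By \eqref{limits}, $H_n\toP B_0$, and Slutsky's
lemma gives (ii). The matrix $V$ is positive definite because $C(\theta_0)$
is.
\medskip

(iii) By \eqref{limits} and consistency, the three sums in $\widehat V_n$,
each divided by $T_n$, tend in probability to $B_0$, $C(\theta_0)$, and
$B_0^\star$. So $\widehat V_n\toP V$, and Slutsky's lemma applies once more.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
The proofs of \eqref{limits} and of part (i) above did not use
Assumption~\ref{ass:id}(iii), so both remain valid. By Lemma~\ref{lem:diag}
and Condition~\ref{cond}, the coordinates of $g_\beta$ lie in $\cJ$, and
\begin{equation}\label{Agbeta}
\ov{\cA g_\beta}(x,\theta)=\tfrac12\big(b^2(x,\beta_0)-b^2(x,\beta)\big)\,
\ov{\partial_y^2g_\beta}(x,\theta).
\end{equation}
Hence the two lower blocks of $B(\theta_0)=\partial_\theta A(\theta_0)$ are
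$0$ and $B_2$. When $\ov{\cL_{\theta_0}g_\alpha}-\ov{\cL_\theta g_\alpha}$ is
differentiated at $\theta_0$, the terms in which the derivative falls on the
argument $\theta$ of $g_\alpha$ cancel. The remaining terms may be
differentiated under the integral by Assumption~\ref{ass:X}(v), which shows
that the upper left block is $B_1$. So $B_1$ and $B_2$ are invertible. By
\eqref{gen} and $\ov g=0$, the upper left block of $C(\theta_0)$ is $D_1$.
\medskip

Suppose that $u\in\cJ$ has order $2$. Each $\partial_\theta^mu$ lies in $\cJ$,
so its square has order $2$ by Lemma~\ref{lem:ideal}. Lemma~\ref{lem:lln} with
$k=2$ and $r=3/2$ then gives $\Delta_n^{-3/2}S_nu\to0$. This applies to the
entries of $g_\beta g_\alpha^\star$ by \eqref{id1}, and to those of
$\partial_\alpha g_\beta(t,y,x,(\alpha,\beta_0))$ by \eqref{Agbeta}. Thus,
locally uniformly,
\begin{equation}\label{cross}
\Delta_n^{-3/2}S_n(g_\beta g_\alpha^\star)\to0,\qquad
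\Delta_n^{-3/2}S_n(\partial_\alpha g_\beta)(\alpha,\beta_0)\to0.
\end{equation}
The entries of $g_\beta g_\beta^\star$ also have order $2$ by \eqref{id1}.
Their $\theta$-derivatives are sums of products $uv$ with $u,v\in\cJ$, and
$2(uv)^2\le u^4+v^4$, which has order $3$. Lemma~\ref{lem:lln} with $k=r=2$
gives, locally uniformly,
\begin{equation}\label{square}
\Delta_n^{-2}S_n(g_\beta g_\beta^\star)\to
\tfrac12\,\pi\big(\ov{\cA^2(g_\beta g_\beta^\star)}\big).
\end{equation}
The limit is continuous in $\theta$. At $\theta_0$ it equals $D_2$, by
\eqref{Agbeta} and by \eqref{id2} applied to linear combinations of the
coordinates of $g_\beta$.
\medskip

Now apply Lemma~\ref{lem:clt} to $\xi^n_i=T_n^{-1}\delta_ng^n_i(\theta_0)$.
Here $g_\alpha$ is multiplied by $(n\Delta_n)^{-1/2}$ and $g_\beta$ by
$(n\Delta_n^2)^{-1/2}$. The first sum in the lemma is zero or
$O(\sqrt n\,\Delta_n^{\kappa_0-1})$. The second tends to $\diag(D_1,D_2)$ by
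\eqref{limits}, \eqref{cross}, and \eqref{square}. The third is $O(1/T_n)$,
because the fourth powers of the coordinates of $g_\alpha$ and $g_\beta$ have
orders $1$ and $3$. Therefore
\[
\delta_nG_n(\theta_0)\toD\cN_d\big(0,\diag(D_1,D_2)\big).
\]

Finally, go from $\theta_0$ to $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)\in U$
along two segments, by way of $(\hat\alpha_n,\beta_0)$. Then \eqref{lin} holds
with the matrix $H_n$ whose first $d_1$ columns are the average of
$\partial_\alpha G_n$ over the first segment, and whose last $d_2$ columns are
the average of $\partial_\beta G_n$ over the second. As before,
$H_n\toP B(\theta_0)$. Since $\beta=\beta_0$ on the first segment,
\eqref{cross} shows that the lower left block satisfies
$\Delta_n^{-1/2}H_{n,21}\toP0$. Consequently,
\[
\delta_nH_n\delta_n^{-1}=
\begin{pmatrix}H_{n,11}&\Delta_n^{1/2}H_{n,12}\\
\Delta_n^{-1/2}H_{n,21}&H_{n,22}\end{pmatrix}
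\toP\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix}.
\]
Multiplying \eqref{lin} by $\delta_n$ gives the limit law of
$\delta_n(\hat\theta_n-\theta_0)$. The matrix $V$ is positive definite because
$D_1$ and $D_2$ are. The statements on $\widehat V_n$ follow from
\eqref{limits}, \eqref{square}, and Slutsky's lemma.
\end{proof}

\subsection{Proofs of Main Lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lln}}]
Put $h=\ov{\cA^kf}/k!$ and $Z_n=\Delta_n^{-r}(S_nf-\Delta_n^k\pi(h))$. By
Lemma~\ref{lem:exp},
\[
Z_n(\theta)=\frac1{n\Delta_n^r}\sum_{i=1}^n\big(f^n_i-\EE^n_{i-1}f^n_i\big)
+\Delta_n^{k-r}\Big(\frac1n\sum_{i=1}^nh(X^n_{i-1},\theta)-\pi(h)\Big)
+O(\Delta_n^{k+1-r}).
\]
The summands of the first term are orthogonal, so its second moment is
$O(n\Delta_n^{2r-1}/(n\Delta_n^r)^2)=O(1/T_n)$. The second term is $O(1)$, and
by Lemma~\ref{lem:erg} it tends to zero in $L^2$ for each $\theta$. By bounded
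convergence, $\EE\int_Q|Z_n|\,d\theta\to0$ for every closed cube
$Q\subseteq\Theta$.
\medskip

Differentiating $Z_n$ merely replaces $f$ by $\partial_\theta^mf$, which has
order $k$ and satisfies the same second moment bound. Hence
\begin{equation}\label{L1}
\EE\int_Q|\partial_\theta^mZ_n|\,d\theta\to0
\qquad\text{for all }m\in\{0,1\}^d.
\end{equation}
A smooth function $\phi$ on an interval of length $\ell$ satisfies
\[
\sup|\phi|\le\inf|\phi|+\int|\phi'|\le\ell^{-1}\int|\phi|+\int|\phi'|.
\]
If $Q$ has side $\ell$, we use this in each coordinate in turn and obtain
\begin{equation}\label{cube}
\sup_Q|Z_n|\le\sum_{m\in\{0,1\}^d}\ell^{\,|m|-d}
\int_Q|\partial_\theta^mZ_n|\,d\theta .
\end{equation}
By \eqref{L1}, $\EE\sup_Q|Z_n|\to0$. This proves the first assertion, because
any compact subset of $\Theta$ is covered by finitely many such cubes.
\medskip

If $\ov f=0$, then $f$ and all the functions $(\partial_\theta^mf)^2$ have
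order $1$, so the hypotheses hold with $k=r=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clt}}]
McLeish's theorem \cite[Theorem~2.3]{McLeish} states the following. If
$(\zeta^n_i)$ is a real martingale difference array such that
$\max_i|\zeta^n_i|$ is bounded in $L^2$ and tends to zero in probability, and
if $\sum_i(\zeta^n_i)^2\toP1$, then $\sum_i\zeta^n_i\toD\cN(0,1)$.
\medskip

Take $v\in\RR^d$ with $v^\star\Sigma v=1$, and put
$\zeta^n_i=v^\star(\xi^n_i-\EE^n_{i-1}\xi^n_i)$. Then
\[
\EE\max_i|\zeta^n_i|^4\le16\|v\|^4\sum_{i=1}^n\EE\|\xi^n_i\|^4\to0 .
\]
The distance between $(\zeta^n_i)_{i\le n}$ and $(v^\star\xi^n_i)_{i\le n}$
tends to zero in probability in $\ell^1$, hence also in $\ell^2$. The $\ell^2$
statement gives $\sum_i(\zeta^n_i)^2\toP1$, so McLeish's theorem applies. The
$\ell^1$ statement then gives $\sum_iv^\star\xi^n_i\toD\cN(0,1)$, and the
Cram\'er--Wold device completes the proof.
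\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ideal}}]
For $z\in\supp\nu$, put $\nabla_zf=f(t,y+c(y,z,\alpha_0),x,\theta)-f$. From
\eqref{gen} we get the familiar product rule, valid for all $v,w\in\cpol$:
\begin{equation}\label{product}
\cA(wv)=w\,\cA v+v\,\cA w+b^2\,\partial_yw\,\partial_yv
+\int\nabla_zw\,\nabla_zv\;\nu(dz).
\end{equation}
Call $w$ \emph{flat} if $\ov w$, $\ov{\partial_yw}$, and all $\ov{\nabla_zw}$
vanish. For flat $w$, \eqref{product} gives $\ov{\cA(wv)}=\ov v\;\ov{\cA w}$.
Every $u\in\cJ$ is flat, which proves \eqref{id1}. Each $\nabla_zu$ is flat as
well, since $\ov{\nabla_zu}$ and $\ov{\nabla_{z'}\nabla_zu}$ are combinations
of values of $u$ on $\cM_0\cup\cM_1\cup\cM_2$ at $t=0$, and
$\ov{\partial_y\nabla_zu}$ is a combination of values of $\partial_yu$ on
$\cM_0\cup\cM_1$ at $t=0$.
\medskip

By \eqref{product},
\[
\cA(u^2)=2u\,\cA u+(b\,\partial_yu)^2+\int(\nabla_zu)^2\,\nu(dz).
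\]
Apply $\cA$ again and set $t=0$, $y=x$. By \eqref{id1}, the first term
contributes $2(\ov{\cA u})^2$. In the third term, polynomial growth allows us
to take $\cA$ under the integral, and the contribution is zero because
$\nabla_zu$ is flat. For $w=b\,\partial_yu$ we have
$\ov w=\ov{\nabla_zw}=0$. So, by \eqref{product}, the second term contributes
$b^2(\ov{\partial_yw})^2=b^4(\ov{\partial_y^2u})^2$. This proves \eqref{id2}.
\medskip

By \eqref{id1}, both $u^2$ and $u^4$ have order $2$. The function $u^2$ lies
in $\cJ$ and satisfies $\ov{\cA(u^2)}=\ov{\partial_y^2(u^2)}=0$. Applying
\eqref{id2} to it gives $\ov{\cA^2(u^4)}=0$.
\end{proof}

\appendix

\section{Auxiliary Results}\label{app}

\subsection{Conditional Moments and Ergodic Averages}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exp}}]
Apply It\^o's formula to $t\mapsto f(t,X_{s+t},X_s,\theta)$. The integrands of
the Wiener integral and of the compensated Poisson integral are bounded by
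polynomials in $|X_s|$, $|X_{(s+t)-}|$, and $|z|$. By
Assumption~\ref{ass:X}(iii) and (v), both integrals are martingales. Thus
\[
\EE\big(f(t,X_{s+t},X_s,\theta)\mid\cF_s\big)=\ov f(X_s,\theta)
+\int_0^t\EE\big(\cA f(\tau,X_{s+\tau},X_s,\theta)\mid\cF_s\big)\,d\tau .
\]
Using this $k$ times gives the expansion, with the remainder
\[
\int_0^t\frac{(t-\tau)^{k-1}}{(k-1)!}\,
\EE\big(\cA^kf(\tau,X_{s+\tau},X_s,\theta)\mid\cF_s\big)\,d\tau .
\]
The conditional expectation is $O(1)$ by Assumption~\ref{ass:X}(iii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:erg}}]
The function $(h(y)-h(x))^2$ has order $1$, so
$h(X_{s+t})-h(X_s)=O(t^{1/2})$ by Lemma~\ref{lem:exp}. The average in the
lemma therefore differs by $O(\Delta_n^{1/2})$ from
$T_n^{-1}\int_0^{T_n}h(X_t)\,dt$. The latter tends to $\pi(h)$ in probability
and is bounded in $L^4$, so it converges in $L^2$.
\end{proof}

\subsection{Identities on the Diagonal}

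Equation \eqref{amg} is only an almost sure statement. The following fact lets
us draw conclusions from it for every $x$. Its proof is a barrier argument of
the kind used for the strong maximum principle.

\begin{lemma}\label{lem:supp}
The support of $\pi$ is all of $\cX$.
\end{lemma}

\begin{proof}
If $\phi\in\mathcal C^2(\cX)$ has compact support, then $\cL_{\theta_0}\phi$
is bounded, and
$\EE\phi(X_T)-\EE\phi(X_0)=\EE\int_0^T\cL_{\theta_0}\phi(X_t)\,dt$. Dividing
by $T\to\infty$ gives $\pi(\cL_{\theta_0}\phi)=0$.
\medskip

Suppose that $x_1\in\cX\setminus\supp\pi$. By symmetry, we may assume that the
support has points to the left of $x_1$. Let $x_0$ be the largest of them.
Choose a smooth $\chi\ge0$ that equals $1$ on $(-\infty,x_0]$ and $0$ on
$[x_1,\infty)$. For small $\eta>0$, put $w(x)=\max(x-x_0+\eta,0)$ and
$\phi=w^3\chi$. Since $\phi\ge0$, we have $\cL_{\theta_0}\phi\ge0$ for
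$x\ge x_1$, and
\[
\cL_{\theta_0}\phi\ge a\phi'+\tfrac12b^2\phi''-\nu(\RR)\phi
=w\big(3b^2+3aw-\nu(\RR)w^2\big)\qquad\text{for }x\le x_0 .
\]
The right-hand side is zero for $x\le x_0-\eta$. If $\eta$ is small enough, it
is positive on $(x_0-\eta,x_0]$, because $b^2(x_0,\theta_0)>0$. As
$\pi((x_0,x_1))=0$ and $\pi((x_0-\eta,x_0])>0$, we get
$\pi(\cL_{\theta_0}\phi)>0$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:diag}}]
By Lemma~\ref{lem:exp} and \eqref{amg},
\[
\ov g(X^n_{i-1},\theta_0)+\Delta_n\,\ov{\cA g}(X^n_{i-1},\theta_0)
=O(\Delta_n^2).
\]
In particular, $\ov g(X^n_{i-1},\theta_0)=O(\Delta_n)$. Lemma~\ref{lem:erg}
gives $\pi(\|\ov g(\cdot,\theta_0)\|^2)=0$, so $\ov g(\cdot,\theta_0)=0$ by
continuity and Lemma~\ref{lem:supp}. The display now says that
$\ov{\cA g}(X^n_{i-1},\theta_0)=O(\Delta_n)$, and the same reasoning gives
$\ov{\cA g}(\cdot,\theta_0)=0$.
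\medskip

Under Assumptions~\ref{ass:X} and \ref{ass:g}, any $\theta\in\Theta$ can play
the role of $\theta_0$ in this argument. Hence $\ov g(x,\theta)=0$ and
$\ov{\partial_tg}(x,\theta)=-\ov{\cL_\theta g}(x,\theta)$ for all $x$ and
$\theta$, which is the assertion.
\end{proof}

\subsection{Measurability}\label{app:meas}

The estimator in the proof of Theorem~\ref{thm:main}(i) can be chosen as
follows. Take compact sets $U=K_1\subseteq K_2\subseteq\cdots$ with union
$\Theta$. Let $\hat\theta_n$ be the lexicographically smallest zero of $G_n$
in the first $K_j$ for which $\inf_{K_j}\|G_n\|=0$, and the dummy value if
there is no such $j$. Then $\hat\theta_{n,l}\le s$ exactly when
$\|G_n(\theta)\|+\sum_{k<l}|\theta_k-\hat\theta_{n,k}|$ has infimum zero on
$K_j\cap\{\theta_l\le s\}$. By continuity, all these infima can be taken over
countable sets. Induction on $l$ shows that $\hat\theta_n$ is a measurable
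function of the data.

\end{document}
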